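# Single-shot lossy compression of log-concave sources: exact mutual information and quantizer entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kostina bounded the minimum entropy of a quantizer in terms of a minimal mutual information under three fidelity constraints: guaranteed distortion, conditional excess distortion and excess distortion. For a real random variable with a log-concave density, under absolute error, we compute all three mutual informations exactly, at every threshold $d$ and every excess probability. Under guaranteed distortion the value is $h(X)-h(X \bmod 2d)$. This gives explicit rate-distortion functions for memoryless Gaussian and Laplace sources under a peak error constraint. For every unimodal density, we also reduce each of the three minimum entropies to the choice of the offset of a uniform quantizer.

## I. Introduction

Many compressors promise to reproduce a real sample $X$ within a tolerance $d$. The cost of that promise is measured by the least entropy of a reproduction $Y$ that keeps it. Kostina [1] studied three versions of it. The error may exceed $d$ with probability zero (guaranteed distortion), with probability at most $\epsilon$ given $X$ (conditional excess distortion), or with probability at most $\epsilon$ overall (excess distortion). In each case she showed that the least entropy is within a logarithmic term of the least mutual information. She also rewrote the latter as a minimization in which the output distribution enters only through the ball probabilities $P_Y([x-d,x+d])$.

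Can one optimize over these ball probabilities directly, forgetting that they come from a distribution? They obey one evident constraint: they sum to one along a coset $x+2d\mathbb Z$. Keeping only this constraint splits the problem into discrete problems, one per coset, each of which can be solved by hand. In general the separate solutions do not come from any single $P_Y$. We show that they do, under all three fidelity constraints, when $X$ has a log-concave density.

Under guaranteed distortion, the minimal mutual information is then $h(X)-h(X\bmod 2d)$. This quantity is the absolute epsilon-entropy of Posner and Rodemich [2], the least rate at which a memoryless source can be encoded with no sample in error by more than $d$. For $X\sim\mathcal N(0,\sigma^2)$, it exceeds the Shannon lower bound $h(X)-\log 2d$ by about $e^{-\pi^2\sigma^2/d^2}$ nats when $d$ is small, and it is asymptotic to $\pi\,\mathbb P[|X|>d]$ nats when $d$ is large.

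To our knowledge, only bounds and asymptotics were available for these sources. Watanabe [3] studied the distortion measure $(|x-y|-d)^+$, whose zero level is guaranteed distortion. He showed that the Gaussian and Laplace rate-distortion functions lie above the Shannon lower bound, and his Gaussian upper bound exceeds it by at most $d^2/(6\sigma^2)$ at that level. Under expected distortion, Tan and Yao [4] solved the absolute error problem for a class of sources, and Marsiglietti and Kostina [5] bounded the gap to the Shannon lower bound for log-concave sources. The recent single-shot results of Li [6] and of Flamich et al. [7] sharpen the relation between entropy and information measures for general sources. Our concern is to evaluate both sides. On the entropy side, Posner, Rodemich and Rumsey [8] proved that uniform partitions are optimal under guaranteed distortion for symmetric unimodal densities. We remove the symmetry and treat all three constraints.

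Several ingredients are classical. Our converse is of the conditional rate-distortion type [9], and it is related to the splitting of entropy between a graph and its complement [10]. Recovering a distribution function by summing along a coset is standard in uniform deconvolution [11]. The problem on one coset under excess distortion is Erokhin's [12]. The new step is that the solutions on different cosets fit together.

Sections II, III and IV treat the three constraints in turn. A covering inequality and the Gaussian and Laplace computations are deferred to the appendices.

Logarithms are natural. Unless stated otherwise, $X$ is real with density $p$, the reproduction is real, and $d>0$. We write $\Delta=2d$, $\mathcal B_d(x)=[x-d,x+d]$, and

$$\bar p(x)\triangleq\sum_{k\in\mathbb Z}p(x+k\Delta),\qquad \mathcal A\triangleq\{x:\bar p(x)>0\}.$$

On $[0,\Delta)$, $\bar p$ is the density of $V\triangleq X\bmod\Delta$. A *coset* is a set $x+\Delta\mathbb Z$. A log-concave density, taken upper semicontinuous, is unimodal and bounded with exponentially decaying tails. In that case $\bar p$ is bounded, and the differential entropies $h(X)$ and $h(V)$ are finite.

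## II. Guaranteed distortion

The quantizer entropy and the minimal mutual information are

$$H_X(d,0)\triangleq\inf_{\mathsf f:\ |X-\mathsf f(X)|\le d\text{ a.s.}}H(\mathsf f(X)),\tag{1}$$

$$R_X(d,0)\triangleq\inf_{P_{Y|X}:\ |X-Y|\le d\text{ a.s.}}I(X;Y).\tag{2}$$

For any source and distortion measure, [1, Th. 1 and 2] give

$$R_X(d,0)\le H_X(d,0)\le R_X(d,0)+\log\Big(1+\frac{R_X(d,0)}{\log 2}\Big)+1,\tag{3}$$

$$R_X(d,0)=\inf_{P_Y}\mathbb E\Big[\log\frac1{a(X)}\Big],\qquad a(x)\triangleq P_Y(\mathcal B_d(x)).\tag{4}$$

Let $N_u=\lfloor (X-u)/\Delta\rfloor$ be the index of the uniform quantizer with offset $u$, which outputs the midpoint of the cell containing $X$. Let $S_n(u)$ be the total probability of its $n$ most likely cells.

**Theorem 1** (guaranteed distortion: quantizer entropy). *If $p$ is unimodal, then*

$$H_X(d,0)=\inf_u H(N_u).\tag{5}$$

*Proof.* Every uniform quantizer is feasible. The converse rests on two facts. First, Appendix A shows that for any points $y_1,y_2,\dots$ there is a single offset $u$ such that

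$$\mathbb P\Big[X\in\bigcup_{i\le n}\mathcal B_d(y_i)\Big]\le S_n(u)\quad\text{for all }n.\tag{6}$$

Second, let $q_1\ge q_2\ge\cdots$ be a distribution whose partial sums are at most those of a distribution $r$. Since $\log(1/q_i)$ is nondecreasing in $i$,

$$H(r)\le\sum_i r_i\log\frac1{q_i}\le\sum_i q_i\log\frac1{q_i}=H(q).\tag{7}$$

List the outputs of a feasible quantizer as $y_1,y_2,\dots$ in order of decreasing probability, padding the list if it is finite. The probability of the first $n$ is at most the left side of (6). Now apply (7), with $r$ the sorted distribution of $N_u$. ∎

We turn to (4). The balls centered on a coset cover the line and overlap only at their endpoints. Hence, for every $P_Y$,

$$\sum_k a(x+k\Delta)=1\quad\text{for all but countably many }x.\tag{8}$$

Log-concavity will be used through the inequality

$$p(x+j\Delta)\,p(x'+k\Delta)\le p(x'+j\Delta)\,p(x+k\Delta),\qquad x<x',\ j<k.\tag{9}$$

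It holds because the two arguments on the right lie between the two on the left and have the same sum. The following lemma serves all three fidelity constraints.

**Lemma 1.** *Let $p$ be log-concave, let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, and let $\theta:\mathcal A\to(0,\infty)$ be $\Delta$-periodic. Suppose that $b=\psi(p/\theta)$ sums to one over every coset in $\mathcal A$. Then*

$$F(x)\triangleq\sum_{k\le0}b(x+k\Delta)\tag{10}$$

*is nondecreasing on $\mathcal A$. Moreover, there is a distribution $P_Y$ such that, for all but countably many $x\in\mathcal A$,*

$$\mathbb P[Y\le x+d]=F(x),\qquad P_Y(\mathcal B_d(x))=b(x).\tag{11}$$

*Proof.* Suppose that $x<x'$ lie in $\mathcal A$ and $F(x)>F(x')$. Both coset sums equal one, so there are $j\le0<k$ with

$$b(x+j\Delta)>b(x'+j\Delta),\qquad b(x'+k\Delta)>b(x+k\Delta).\tag{12}$$

Since $\psi$ is nondecreasing and $\theta$ is periodic,

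$$\frac{p(x+j\Delta)}{\theta(x)}>\frac{p(x'+j\Delta)}{\theta(x')},\qquad \frac{p(x'+k\Delta)}{\theta(x')}>\frac{p(x+k\Delta)}{\theta(x)}.$$

The product of these inequalities contradicts (9). Thus $F$ is nondecreasing on $\mathcal A$.

Along any coset in $\mathcal A$, $F$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$. It therefore extends to a nondecreasing function on $\mathbb R$ with these limits. Take the right-continuous version of the extension as the distribution function of $Y-d$. If $x\in\mathcal A$ and the extension is continuous at $x$ and $x-\Delta$, then (11) holds, because $F(x)-F(x-\Delta)=b(x)$. ∎

**Theorem 2** (guaranteed distortion: minimal mutual information). *Let $b=p/\bar p$, and define $F$ by (10). If $p$ is log-concave, then*

$$R_X(d,0)=\mathbb E\Big[\log\frac{\bar p(X)}{p(X)}\Big]=h(X)-h(X\bmod 2d).\tag{13}$$

*An optimal pair is obtained by drawing $Y$ according to (11), drawing $V$ independently with density $\bar p$ on $[0,\Delta)$, and letting $X$ be the point of $V+\Delta\mathbb Z$ nearest to $Y$.*

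*For an arbitrary density, the expectation in (13) is a lower bound on $R_X(d,0)$. When it is finite, it is tight if and only if $F$ agrees almost everywhere on $\mathcal A$ with a nondecreasing function.*

*Proof.* For any density and any $P_Y$, the inequality $\log t\le t-1$ and (8) give

$$\log\frac1{a(X)}\ge\log\frac1{b(X)}+1-\frac{a(X)}{b(X)},\qquad \mathbb E\Big[\frac{a(X)}{b(X)}\Big]\le\int_{\mathbb R}\bar p\,a=\int_0^\Delta\bar p=1.\tag{14}$$

With (4), this proves the lower bound. If $p$ is log-concave, Lemma 1 with $\psi(t)=t$ and $\theta=\bar p$ supplies a $P_Y$ with $a(X)=b(X)$ almost surely. This proves (13).

In the stated construction, a point $x$ of the coset of $V$ is selected with conditional probability $P_Y(\mathcal B_d(x))=p(x)/\bar p(x)$. So $X$ has density $p$, and $|X-Y|\le d$. The variable $V$ is a function of $X$ and is independent of $Y$, while $X$ is a function of $(V,Y)$. Hence

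$$I(X;Y)=I(X;Y|V)=H(X|V)=\mathbb E[\log(1/b(X))].$$

It remains to prove the criterion. If $F$ agrees almost everywhere on $\mathcal A$ with a nondecreasing function, the last step of the proof of Lemma 1 applies to that function, and the bound is tight.

Conversely, suppose that the bound is finite and tight, and take a minimizing sequence in (4). By Helly's selection theorem, a subsequence of the distribution functions of $Y-d$ converges almost everywhere to a nondecreasing $G:\mathbb R\to[0,1]$. The limiting ball probabilities $a(x)=G(x)-G(x-\Delta)$ have coset sums at most one, so $\mathbb E[a(X)/b(X)]\le1$ still holds. By Fatou's lemma, $\mathbb E[\log(1/a(X))]\le\mathbb E[\log(1/b(X))]$. The first inequality in (14) is then an equality almost surely, so $a=b$ almost everywhere on $\{p>0\}$. Since $b$ already sums to one on cosets, $a=b$ almost everywhere on $\mathcal A$. Summing gives $F=G-G(-\infty)$ almost everywhere on $\mathcal A$. ∎

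Equality in the Shannon lower bound requires $X$ to be $Y$ plus independent uniform noise. Theorem 2 provides a substitute that exists for every log-concave source: $X$ is a dithered quantization of $Y$, with a dither $V$ that need not be uniform. The excess of (13) over the Shannon lower bound is the relative entropy of $V$ with respect to the uniform distribution.

Since $H(X|V)=H(N_u|V)$, Theorems 1 and 2 also identify the gap in (3) for log-concave sources:

$$H_X(d,0)-R_X(d,0)=\inf_u I(N_u;V).\tag{15}$$

This is the least mutual information between the index of a uniform quantizer and its error.

Log-concavity is necessary in the following sense. Let $p$ be continuous and positive, and suppose that (13) holds for every $d$ whenever $X$ is conditioned on a bounded interval. Conditioning on $[s,s+2\Delta)$ gives $F(x)=p(x)/(p(x)+p(x+\Delta))$ on $[s,s+\Delta)$. By the criterion in Theorem 2, $p(x+\Delta)/p(x)$ is nonincreasing for every $\Delta$. Thus $\log p$ is midpoint concave, and hence concave.

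**Corollary 1** (Laplace and Gaussian sources). *If $p(x)=\frac\lambda2e^{-\lambda|x|}$, then*

$$R_X(d,0)=\log\coth(\lambda d)+\frac{\arctan\sinh(\lambda d)}{\sinh(\lambda d)}.\tag{16}$$

*If $X\sim\mathcal N(0,\sigma^2)$, then*

$$R_X(d,0)=\frac12\log\frac{\pi e\sigma^2}{2d^2}+\kappa\Big(\frac{\sigma^2}{d^2}\Big),\tag{17}$$

$$\kappa(s)\triangleq\sum_{n\ge1}\frac{2(-1)^{n+1}\rho^{n(n+1)/2}-\rho^n}{n(1-\rho^n)},\qquad\rho=e^{-\pi^2s}.\tag{18}$$

*Here $\kappa(s)=\rho+O(\rho^2)$ as $s\to\infty$. For the Gaussian source, as $d/\sigma\to\infty$,*

$$R_X(d,0)=(\pi+o(1))\,\mathbb P[|X|>d].\tag{19}$$

The proof is in Appendix B. The table gives Gaussian values in bits. Its last column uses the uniform quantizer with a cell centered at the mean, which is optimal by [8].

| $d/\sigma$ | Shannon lower bound | $R_X(d,0)$ | $H_X(d,0)$ |
|---|---|---|---|
| 0.5 | 2.047 | 2.047 | 2.105 |
| 1 | 1.047 | 1.047 | 1.241 |
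| 2 | 0.047 | 0.174 | 0.312 |
| 3 | −0.538 | 0.011 | 0.030 |

For the Gaussian source no cell has probability above $1-\delta$, where $\delta=\mathbb P[|X|>d]$. By (7), $H_X(d,0)\ge\delta\log(1/\delta)$. So (19) shows that $H_X(d,0)/R_X(d,0)\to\infty$ at low rates.

**Corollary 2** (vectors under peak error). *Define $R_{X^n}(d,0)$ with the constraint $\max_i|X_i-Y_i|\le d$. If the coordinates are independent and log-concave, it is the sum of their values (13). If $X^n$ is Gaussian with covariance $\Sigma\succeq\lambda I$, where $\lambda>0$, and $\sigma_i^2=\operatorname{Var}(X_i|X^{i-1})$, then*

$$\sum_{i=1}^n\kappa\Big(\frac{\sigma_i^2}{d^2}\Big)\le R_{X^n}(d,0)-h(X^n)+n\log2d\le n\,\kappa\Big(\frac\lambda{d^2}\Big).\tag{20}$$

*Proof.* Both lower bounds follow from $I(X^n;Y^n)\ge\sum_iI(X_i;Y_i|X^{i-1})$ and Theorem 2. For independent coordinates, the product of the optimal kernels attains the bound.

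For the upper bound in (20), write $X^n=Z^n+W^n$ with $Z^n\sim\mathcal N(0,\lambda I)$ independent of $W^n$. Pass $Z^n$ through the product of the optimal scalar kernels to obtain $T^n$. Then $Y^n=T^n+W^n$ is feasible, and by (17),

$$h(X^n|Y^n)\ge h(X^n|T^n,W^n)=h(Z^n|T^n)=n\log2d-n\,\kappa(\lambda/d^2).\qquad∎$$

Together with (3), the first statement shows that (13) is the limiting entropy per sample of optimal vector quantizers for an i.i.d. log-concave source. By (20), the Shannon lower bound is accurate to $O(e^{-\pi^2\lambda/d^2})$ per sample as $d\to0$ for every stationary Gaussian process with spectral density at least $\lambda>0$.

## III. Conditional excess distortion

Fix $0<\epsilon<1$. Let $H^c_X(d,\epsilon)$ and $R^c_X(d,\epsilon)$ be the infima of $H(Y)$ and of $I(X;Y)$ over kernels with $\mathbb P[|X-Y|>d\mid X]\le\epsilon$ almost surely. With $d(\cdot\|\cdot)$ the binary relative entropy, [1, Th. 4] states that

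$$R^c_X(d,\epsilon)=\inf_{P_Y}\mathbb E[\varphi(a(X))],\qquad\varphi(a)\triangleq d(\max\{1-\epsilon,a\}\,\|\,a).\tag{21}$$

Write $\mathsf H(s_n)$ for the entropy of the distribution on $\{1,2,\dots\}$ whose partial sums are $s_1,s_2,\dots$.

**Theorem 3** (conditional excess distortion: quantizer entropy). *If $p$ is unimodal, then*

$$H_X^c(d,\epsilon)=\inf_u\mathsf H\big(\epsilon+(1-\epsilon)S_n(u)\big).\tag{22}$$

*Proof.* To achieve the entropy on the right, use the uniform quantizer with probability $1-\epsilon$, and otherwise emit its most likely output.

Conversely, list the outputs of a feasible discrete $Y$ in order of decreasing probability. If $X$ lies outside the union in (6), any of the first $n$ outputs violates the threshold. Their total conditional probability is then at most $\epsilon$. So their total probability is at most $\epsilon+(1-\epsilon)S_n(u)$, and (7) applies. ∎

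To solve (21), let

$$\psi(t)\triangleq\frac{1+t-\sqrt{(1+t)^2-4(1-\epsilon)t}}2.\tag{23}$$

This is the inverse of the increasing map $b\mapsto b(1-b)/(1-\epsilon-b)$ from $[0,1-\epsilon)$ onto $[0,\infty)$. In particular, $\psi(t)\le t$.

Suppose a coset in $\mathcal A$ has $m$ points where $p>0$. Call it *short* if $m(1-\epsilon)\le1$. For log-concave $p$, short cosets occur only if the support is bounded. Define $b$ as follows.

- On a short coset, $b=1/m$ at those $m$ points and $b=0$ elsewhere.
- On any other coset in $\mathcal A$, $b=\psi(p/\theta)$, with $\theta>0$ chosen so that $b$ sums to one. This $\theta$ exists and is unique, because the sum decreases continuously and strictly from $m(1-\epsilon)$ to $0$ as $\theta$ grows.

**Theorem 4** (conditional excess distortion: minimal mutual information). *If $p$ is log-concave, then with this $b$,*

$$R_X^c(d,\epsilon)=\mathbb E[\varphi(b(X))].\tag{24}$$

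*The infimum in (21) is attained by the distribution given by (10) and (11).*

*Proof.* Fix $P_Y$ and a coset in $\mathcal A$ on which (8) holds. We claim that $\sum p\,\varphi(a)\ge\sum p\,\varphi(b)$, where the sums run over the points of the coset with $p>0$. On a short coset the right side is zero. On any other coset, (23) gives

$$p\,\varphi'(b)=-p\,\frac{1-\epsilon-b}{b(1-b)}=-\theta.$$

Since $\varphi$ is convex,

$$\sum p\,\varphi(a)\ge\sum p\,\varphi(b)-\theta\Big(\sum a-1\Big)\ge\sum p\,\varphi(b).$$

Integrating over cosets proves the lower bound in (24).

For achievability, it suffices to rule out (12), after which the proof of Lemma 1 applies unchanged. That proof already covers two cosets neither of which is short. In general, $b$ and $p$ vanish at the same points, so (12) and (9) force $p>0$ at all four points involved. Suppose one of the two cosets is short. Its two values of $b$ are at least $1-\epsilon$, so by (12) the other coset has a value above $1-\epsilon$. Since $\psi<1-\epsilon$, that coset is short too. With $m$ and $m'$ the two counts, (12) then reads $1/m>1/m'$ and $1/m'>1/m$, a contradiction. ∎

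## IV. Excess distortion

Let $H_X(d,\epsilon)$ and $R_X(d,\epsilon)$ be the infima of $H(Y)$ and of $I(X;Y)$ over kernels with $\mathbb P[|X-Y|>d]\le\epsilon$.

**Theorem 5** (excess distortion: quantizer entropy). *If $p$ is unimodal and $0<\epsilon<1$, then*

$$H_X(d,\epsilon)=\inf_u\mathsf H\big(\min\{1,\ \epsilon+S_n(u)\}\big).\tag{25}$$

*Proof.* As in almost lossless compression [13], redirect the least likely cells of the uniform quantizer to its most likely output. Randomize on one cell so that the redirected probability is $\min\{\epsilon,1-S_1(u)\}$. This achieves the entropy on the right.

Conversely, the $n$ most likely outputs of a feasible discrete $Y$ have probability at most $\epsilon$ plus the left side of (6). Apply (6) and (7). ∎

The minimal mutual information is given by reverse water-filling with a periodic water level. For $\beta>0$ and $x\in\mathcal A$, let $\theta_\beta(x)$ be the unique positive solution of

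$$\sum_k\big(p(x+k\Delta)-\theta\big)^+=\beta\theta,\tag{26}$$

and set $\theta_\beta=0$ off $\mathcal A$. Define

$$\epsilon_\beta\triangleq1-(1+\beta)\int_0^\Delta\theta_\beta(x)\,dx,\qquad \epsilon_{\max}\triangleq1-\int_0^\Delta\max_kp(x+k\Delta)\,dx.\tag{27}$$

**Theorem 6** (excess distortion: minimal mutual information). *If $p$ is log-concave, then for every $\beta>0$,*

$$R_X(d,\epsilon_\beta)=(1-\epsilon_\beta)\log(1+\beta)-\mathbb E\Big[\log^+\frac{p(X)}{\theta_\beta(X)}\Big].\tag{28}$$

*Every $\epsilon\in(0,\epsilon_{\max})$ equals $\epsilon_\beta$ for some $\beta$, and $R_X(d,\epsilon)=0$ for $\epsilon\ge\epsilon_{\max}$.*

*Proof.* Write $\theta=\theta_\beta$. Let $b=\frac1\beta(p/\theta-1)^+$ on $\mathcal A$ and $b=0$ elsewhere. By (26), $b$ sums to one on each coset in $\mathcal A$. On $\mathcal A$,

$$1+\beta b=\max\{p/\theta,1\},\qquad\frac p{1+\beta b}=\min\{p,\theta\}.$$

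For the converse, take a feasible kernel with output distribution $P_Y$, and let $\alpha(x)=P_{Y|X=x}(\mathcal B_d(x))$. The Donsker–Varadhan inequality, applied to $\log(1+\beta)\,1\{y\in\mathcal B_d(x)\}$, gives

$$D(P_{Y|X=x}\|P_Y)\ge\alpha(x)\log(1+\beta)-\log(1+\beta a(x)).\tag{29}$$

Furthermore,

$$\mathbb E\Big[\log\frac{1+\beta a(X)}{1+\beta b(X)}\Big]\le\beta\int\min\{p,\theta\}(a-b)\le\beta\int\theta\,(a-b)=0.\tag{30}$$

The first step is $\log t\le t-1$. The second holds because $b=0$ wherever $p<\theta$. The last follows from (8) and the periodicity of $\theta$. Averaging (29), and using (30) and $\mathbb E[\alpha(X)]\ge1-\epsilon_\beta$, proves the lower bound in (28).

For achievability, Lemma 1 with $\psi(t)=(t-1)^+/\beta$ supplies a distribution $Q$ with $Q(\mathcal B_d(X))=b(X)$ almost surely. Define

$$\frac{dP_{Y|X=x}}{dQ}(y)=\frac{1+\beta\,1\{|x-y|\le d\}}{1+\beta b(x)}.$$

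Since $\min\{p,\theta\}=\theta$ wherever $b>0$, this kernel meets the threshold with probability

$$\int p\,\frac{(1+\beta)b}{1+\beta b}=(1+\beta)\int\theta b=(1+\beta)\int_0^\Delta\theta=1-\epsilon_\beta.$$

Its mutual information is at most $D(P_{Y|X}\|Q|P_X)$, which equals the right side of (28).

Finally, fix a coset in $\mathcal A$, and let $p_{\max}$ be the largest value of $p$ on it. As $\beta$ increases from $0$ to $\infty$, $\theta_\beta$ decreases continuously from $p_{\max}$ to $0$. Therefore

$$(1+\beta)\theta_\beta=\theta_\beta+\sum_k\big(p(x+k\Delta)-\theta_\beta\big)^+$$

stays in $[p_{\max},\bar p]$ and tends to these endpoints as $\beta\to0$ and $\beta\to\infty$, respectively. By dominated convergence, $\epsilon_\beta$ is continuous with limits $\epsilon_{\max}$ and $0$, so it takes every value in between. Also $\epsilon_\beta\le\epsilon_{\max}$. For $\epsilon\ge\epsilon_{\max}$ it follows that $R_X(d,\epsilon)\le R_X(d,\epsilon_\beta)\le\log(1+\beta)$ for every $\beta>0$, so $R_X(d,\epsilon)=0$. ∎

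At $\epsilon=\epsilon_\beta$, an optimal kernel must achieve equality in (29) almost surely. This forces $\alpha=(1+\beta)a/(1+\beta a)$, in agreement with Csiszár's characterization [14]. This value lies strictly between $a$ and $1$ whenever $0<a<1$. The threshold rule for $\alpha$ described at the end of [1, Sec. IV] is therefore in general only an approximation. The theorems of [1] do not depend on that rule.

Formulas (13), (24) and (28) also hold for a log-concave probability mass function on $\mathbb Z$ with no gaps in its support, with integer reproductions and integer $d$. Take $\Delta=2d+1$ as the modulus and replace integrals by sums. Relations (8) and (9) remain valid, and the ball around $x$ is $(x+d-\Delta,x+d]\cap\mathbb Z$, so the same proofs apply. In particular,

$$R_X(d,0)=H(X)-H\big(X\bmod(2d+1)\big).$$

## Appendix A: Proof of (6)

Place the mode at $0$, so that $p$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. Let

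$$\mathcal C_i=\mathcal B_d(y_i)\setminus\bigcup_{m<i}\mathcal B_d(y_m).$$

The difference of two closed intervals of equal length is an interval. Hence the $\mathcal C_i$ are disjoint intervals, possibly empty, of length at most $\Delta$.

If none of them contains $0$, each lies on one side of $0$. By monotonicity, any $r$ of them on one side carry no more probability than the first $r$ cells of the quantizer with offset $0$ on that side. So $u=0$ works.

Otherwise, let $\mathcal C_j$ contain $0$ and have endpoints $s\le0\le t$, so that $t-s\le\Delta$. Reflecting the line if necessary, assume $p(t)\le p(s)$. We show that $u=s$ works. Fix $n$. Among the nonempty $\mathcal C_i$ with $i\le n$ and $i\ne j$, let $l$ lie in $(-\infty,s]$ and $r$ lie in $[t,\infty)$. By monotonicity, the two groups have probability at most $P_X([s-l\Delta,s])$ and $P_X([t,t+r\Delta])$.

If $n\ge j$, then $l+r\le n-1$. Adding $\mathcal C_j$, the total is at most

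$$P_X([s-l\Delta,\ s+(r+1)\Delta])\le S_n(s).$$

If $n<j$, then $l+r\le n$. We have $p(x+t-s)\le p(x)$ for all $x\ge s$. For $x\ge t$ this is monotonicity. For $s\le x\le t$ it follows from

$$p(x)\ge\min\{p(s),p(t)\}=p(t)\ge p(x+t-s).$$

Thus $P_X([t,t+r\Delta])\le P_X([s,s+r\Delta])$, and the total is at most $P_X([s-l\Delta,s+r\Delta])\le S_n(s)$. ∎

## Appendix B: Proof of (16)–(19)

For the Laplace density, put $c=\lambda d$. Summing two geometric series gives

$$\bar p(v)=\frac\lambda2\,\frac{\cosh(\lambda(v-d))}{\sinh c},\qquad0\le v\le2d.$$

Since $\mathbb E[\lambda|X|]=1$, (13) becomes

$$R_X(d,0)=1-\log\sinh c+\frac1{\sinh c}\int_0^c\cosh t\,\log\cosh t\,dt.$$

By integration by parts, the integral equals $\sinh c\,\log\cosh c-\sinh c+\arctan\sinh c$. This proves (16).

For the Gaussian density, let $z=e^{i\pi x/d}$ and $\rho=e^{-\pi^2\sigma^2/d^2}$. We follow the standard computation of the entropy of a wrapped normal distribution. Poisson summation and Jacobi's triple product give

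$$\Delta\,\bar p(x)=\sum_{n\in\mathbb Z}\rho^{n^2/2}z^n=\prod_{m\ge1}(1-\rho^m)(1+\rho^{m-1/2}z)(1+\rho^{m-1/2}z^{-1}).$$

Expanding the logarithms and summing over $m$ gives the uniformly convergent series

$$\log(\Delta\,\bar p(x))=\sum_{n\ge1}\frac{(-1)^{n+1}\rho^{n/2}(z^n+z^{-n})-\rho^n}{n(1-\rho^n)}.$$

Since $\mathbb E[e^{\pm in\pi X/d}]=\rho^{n^2/2}$, the expectation of this series is (18). Then (17) follows from (13).

For (19), scale so that $\sigma=1$. Then $\bar p/p=1+\sum_{k\ne0}t_k$, where $t_k(x)=e^{2kdx-2k^2d^2}$. The function $\log(1+t)$ is subadditive and at most $\min\{t,\sqrt t\}$, so

$$0\le\log\frac{\bar p}p-\log(1+t_1)\le t_{-1}+\sum_{|k|\ge2}\sqrt{t_k}.$$

We have $t_{-1}(x)\le e^{-2d^2}$ for $x\ge0$, and $\mathbb E\big[\sqrt{t_k(X)}\big]=e^{-k^2d^2/2}$. Restricting to $x\ge0$ by symmetry and substituting $x=d+s/d$, we obtain

$$R_X(d,0)=\frac{2p(d)}d\int_{-d^2}^\infty e^{-s-s^2/(2d^2)}\log(1+e^{2s})\,ds+O(e^{-2d^2}).$$

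By dominated convergence, the integral tends to $\int_0^\infty w^{-2}\log(1+w^2)\,dw=\pi$. Since $\mathbb P[|X|>d]\sim2p(d)/d$, this proves (19). ∎
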